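\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\kc}{\kappa_{\mathrm{cvx}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\|#1\|}

\title{A Short Proof of the Complexity Bounds\\ for Non-Convex Catalyst Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the global complexity theorem for 4WD-Catalyst, the scheme of Paquette, Lin, Drusvyatskiy, Mairal and Harchaoui that applies a convex solver to weakly convex problems and accelerates on convex ones. The algorithm, its iteration budgets and its bounds are unchanged. The proof has one lemma, which bounds the initial gap of a sub-problem by quantities measured at the point the solver returns. It uses neither the exact solutions of the sub-problems nor an accuracy criterion for the extrapolated step. The same inequalities cover randomized solvers, after a small change to the doubling rule without which the bounds can fail.
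\end{abstract}

\section{Introduction}
This paper concerns composite problems
\begin{equation}\label{eq:problem}
\min_{x\in\R^p}\ \bigl\{f(x):=f_0(x)+\psi(x)\bigr\}.
\end{equation}
The function $f_0$, typically an average of losses, has an $L$-Lipschitz gradient, and $\psi\colon\R^p\to\R\cup\{\infty\}$ is proper and lower semicontinuous. We assume that $f^*:=\inf f$ is finite and that $f$ is $\rho$-weakly convex for an unknown $\rho\in[0,L]$. The latter is automatic if $\psi$ is convex. When $f$ is convex, we take $\rho=0$.

The 4WD-Catalyst algorithm of Paquette et al.~\cite{PLDMH} solves \eqref{eq:problem} by running a linearly convergent method $\M$ on regularized sub-problems. Their main theorem says that $\tilde O(\varepsilon^{-2})$ iterations of $\M$ produce an $\varepsilon$-stationary point. If $f$ happens to be convex, the count drops to $\tilde O(\varepsilon^{-2/3})$, and $\tilde O(\varepsilon^{-1/2})$ iterations give accuracy $\varepsilon$ in function value. Since $\M$ runs for a preset number of iterations, a proof has to answer two questions:
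\begin{enumerate}
\item Why does the search for the regularization parameter stop at a value of order $L$?
\item Why does the error left by $\M$ not destroy acceleration?
\end{enumerate}

Our contribution is to answer both from one inequality, Lemma~\ref{lem:gap}. The original proof measures the warm start against the exact solution of the sub-problem, transfers that estimate to the computed point, and deduces accuracy criteria for use in the outer loop. We compare the warm start with the computed point directly. The transfer step and the separate inner-loop complexity theory then disappear; see Table~\ref{tab:compare}.

\paragraph{Related work.}
The closest work is \cite{PLDMH}, which contains the only earlier proof of the theorem that we know. Its algorithm combines Catalyst \cite{LMH15,LMH18} with the interlacing of descent and extrapolation steps in \cite{GLZ}. The inner-loop analyses of Catalyst \cite{LMH18} and Adaptive Catalyst \cite{Ivanova} also pass through the exact sub-problem solution.

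Several later schemes remove a logarithmic factor for convex problems by changing the algorithm. Adaptive Catalyst uses the update of Monteiro and Svaiter \cite{MS}. RECAPP \cite{RECAPP} uses unbiased estimates of proximal points and, as we do, cancels the expected error against the decrease of a potential. Lan and Li \cite{LanLi} avoid exact proximal points by requiring the inner method to satisfy a three-point inequality. These results do not address the adaptation to weak convexity.

The outer-loop ingredients below are not new. The potential function goes back to Nesterov \cite{Nes83} and G\"uler \cite{Guler}, in the form given by Tseng \cite{Tseng} and by Beck and Teboulle \cite{BT}. The weights $1-(k+1)^{-2}$ and the sufficient-decrease estimate are taken from \cite{PLDMH}. So is the summation over the second half of a run, an idea found in \cite{Nes12}. Lemma~\ref{lem:gap} itself is the sum of two classical estimates, the prox-gradient majorization \cite{BT} and Polyak's inequality \cite{Polyak}; the simplification comes from the point at which they are evaluated.

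\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{2.7cm}|p{6.7cm}|p{5.4cm}|}
\hline
& Proof in \cite{PLDMH} & This paper\\ \hline
Warm start & Bound at the exact solution (Lemma D.1), transferred by an error bound and the triangle inequality (Lemma D.2) & Bound at the output (Lemma~\ref{lem:gap})\\ \hline
Proximal step & Inner complexity theorem and its specialization (Theorem 5.4(1), Proposition 5.7) & A rejection contradicts the rate of $\M$\\ \hline
Extrapolated step & Relative stationarity criterion and its verification (Theorem 5.4(2), Proposition 5.8) & No criterion; the rate of $\M$ enters the potential inequality\\ \hline
Outer loop & Telescoping and a potential (Theorem 5.5) & Same telescoping and potential\\ \hline
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab:compare}
\end{table}

\paragraph{Organization of the paper.}
Section~\ref{sec:tools} proves the lemma. Section~\ref{sec:algo} recalls the algorithm and states the theorem, and Section~\ref{sec:random} extends it to randomized methods. The two theorems are proved in Appendices~\ref{app:main} and~\ref{app:random}.

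\section{Tools for nonconvex optimization}\label{sec:tools}

\subsection{Weak convexity and subgradients}
\begin{defn}[Weak convexity]
The function $f$ is \emph{$\rho$-weakly convex} if $h:=f+\frac\rho2\norm{\cdot}^2$ is convex. Its (Fr\'echet) subdifferential is then $\partial f(x)=\partial h(x)-\rho x$.
\end{defn}

Given a center $y$, a parameter $\kappa>0$ and a point $z$, we define the sub-problem, the step length and the residual by
\[
F(u):=f(u)+\tfrac\kappa2\norm{u-y}^2,\qquad d:=\norm{z-y},\qquad r:=\dist\bigl(0,\partial F(z)\bigr).
\]
Here $\partial F(z)=\partial f(z)+\kappa(z-y)$, and $r=\infty$ if this set is empty. If $\mu:=\kappa-\rho$ is positive, then $F$ is $\mu$-strongly convex. For $r<\infty$, the subgradient inequality at $z$ and Cauchy--Schwarz give
\begin{equation}\label{eq:sub}
F(z)\le F(u)+r\norm{u-z}-\tfrac\mu2\norm{u-z}^2\qquad\text{for all }u\in\R^p.
\end{equation}

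\subsection{Warm start}
As in \cite{PLDMH}, the sub-problem is started at $z_0=y$ if $\psi=0$. Otherwise $z_0$ is the prox-gradient step from $y$ with stepsize $1/(L+\kappa)$, that is, a minimizer of
\[
Q(u):=f_0(y)+\langle\nabla f_0(y),u-y\rangle+\tfrac{L+\kappa}2\norm{u-y}^2+\psi(u).
\]
Since $f_0(u)$ differs from its linearization at $y$ by at most $\frac L2\norm{u-y}^2$, we have
\begin{equation}\label{eq:sandwich}
F(u)\le Q(u)\le F(u)+L\norm{u-y}^2 .
\end{equation}
In particular $Q$ is coercive, so $z_0$ exists, and the \emph{initial gap} $\Delta:=F(z_0)-\inf F$ is finite.

\begin{lemma}[Every point bounds the initial gap]\label{lem:gap}
If $\kappa>\rho$, then for every $z\in\R^p$,
\[
\Delta\le(L+\kappa)\,d^2+r^2/\mu .
\]
\end{lemma}

\begin{proof}
We may assume $r<\infty$. Since $rs-\frac\mu2s^2\le\frac{r^2}{2\mu}$ for all $s$, inequality \eqref{eq:sub} gives $F(z)-\inf F\le\frac{r^2}{2\mu}$. It remains to add a bound on $F(z_0)-F(z)$. For the prox-gradient start, \eqref{eq:sandwich} gives
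\[
F(z_0)\le Q(z_0)\le Q(z)\le F(z)+Ld^2 .
\]
If $\psi=0$ and $z_0=y$, then $\nabla F$ is $(L+\kappa)$-Lipschitz and $\mu\le L+\kappa$, so
\[
F(z_0)\le F(z)+rd+\tfrac{L+\kappa}2d^2\le F(z)+\tfrac{r^2}{2\mu}+(L+\kappa)d^2.\qedhere
\]
\end{proof}

\section{The 4WD-Catalyst algorithm}\label{sec:algo}

\subsection{Solving the sub-problems}
\paragraph{Linear convergence of $\M$.}
A \emph{call} $z=\M(y,\kappa,t)$ runs $t\ge1$ iterations of $\M$ on $F$, starting from $z_0$. The symbols $F,\mu,d,r,\Delta$ always refer to the call under discussion. The assumption of \cite{PLDMH} is that there are constants $A_\kappa>0$ and $\tau_\kappa\in(0,1)$, nondecreasing in $\kappa>0$, such that
\begin{equation}\label{eq:M}
r^2\le A_\kappa(1-\tau_\kappa)^t\,\Delta\qquad\text{whenever }\kappa>\rho .
\end{equation}
Nothing is assumed about the point returned when $\kappa\le\rho$.

\paragraph{Predefined budgets.}
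Fix $\kc>0$. Let $T$ be the least positive integer, and $S$ the least real number, such that
\[
T\ge\frac1{\tau_L}\log\frac{40A_{4L}}L,\qquad
S\log(k+1)\ge\frac1{\tau_{\kc}}\log\frac{8A_{\kc}(L+\kc)(k+1)^2}{\kc^2}\quad\text{for all }k\ge1.
\]
Explicitly, $\tau_{\kc}S=2+\max\{0,\log_2(8A_{\kc}(L+\kc)/\kc^2)\}$. Put $S_k:=\lceil S\log(k+1)\rceil$. By monotonicity of the constants and $1-\tau\le\exp(-\tau)$, assumption \eqref{eq:M} gives
\begin{align}
r^2&\le L\Delta/40&&\text{for a call $\M(y,\kappa,T)$ with }2L\le\kappa\le4L,\label{eq:T}\\
r^2&\le\delta_k\Delta&&\text{for a call $\M(y,\kc,S_k)$, if $f$ is convex},\label{eq:S}
\end{align}
where $\delta_k:=\kc^2/\bigl(2(L+\kc)(k+1)^2\bigr)$. We use nothing else about $\M$.

\begin{algorithm}[H]
\caption{4WD-Catalyst \cite{PLDMH}}\label{alg:main}
\textbf{input:} $x_0\in\operatorname{dom}f$, $\kappa_0\in(0,4L]$, $\kc>0$, and the method $\M$.\\
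\textbf{initialization:} $\alpha_1=1$, $v_0=x_0$.\\
\textbf{for} $k=1,2,\dots$
\begin{enumerate}
\item Starting with $\kappa=\kappa_{k-1}$, call $z=\M(x_{k-1},\kappa,T)$. \emph{Accept} the call if
\[
F(z)\le F(x_{k-1})\qquad\text{and}\qquad r\le\kappa d,
\]
and set $(\bar x_k,\kappa_k)=(z,\kappa)$. Otherwise \emph{reject} it, double $\kappa$, and call again.
\item Set $y_k=\alpha_kv_{k-1}+(1-\alpha_k)x_{k-1}$ and $\tilde x_k=\M(y_k,\kc,S_k)$.
\item Set $v_k=x_{k-1}+(\tilde x_k-x_{k-1})/\alpha_k$, and let $\alpha_{k+1}\in(0,1)$ solve $(1-\alpha_{k+1})/\alpha_{k+1}^2=1/\alpha_k^2$.
\item Take any $x_k$ with $f(x_k)\le\min\{f(\bar x_k),f(\tilde x_k)\}$.
\end{enumerate}
\end{algorithm}

\subsection{Convergence analysis}
Write $g_k:=\dist(0,\partial f(\bar x_k))$. In the convex case we assume that $f$ has a minimizer $x^*$, and put $R:=\norm{x^*-x_0}$. Statements 1--3 below are Theorem~5.9 of \cite{PLDMH}. The explicit rates are those obtained by combining its Theorems 5.5 and 5.6.

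\begin{theorem}[Global complexity bounds]\label{thm:main}
For every $N\ge1$, the first $N$ outer iterations of Algorithm~\ref{alg:main} use at most
\begin{equation}\label{eq:cost}
\bigl(N+\log_2(4L/\kappa_0)\bigr)\,T+NS_N
\end{equation}
iterations of $\M$, and
\begin{equation}\label{eq:ncvx}
\min_{k\le N}g_k^2\le\frac{32L\,(f(x_0)-f^*)}N .
\end{equation}
If $f$ is convex, then also
\begin{equation}\label{eq:cvx}
f(x_N)-f^*\le\frac{4\kc R^2}{(N+1)^2}
\qquad\text{and}\qquad
\min_{k\le2N}g_k^2\le\frac{128L\kc R^2}{N(N+1)^2}.
\end{equation}
Consequently, with $C:=\tau_L^{-1}+\tau_{\kc}^{-1}$, the algorithm generates a point $x$ such that
\begin{enumerate}
\item $\dist(0,\partial f(x))\le\varepsilon$, within $\tilde O\Bigl(C\cdot\dfrac{L(f(x_0)-f^*)}{\varepsilon^2}\Bigr)$ iterations of $\M$;
\item $\dist(0,\partial f(x))\le\varepsilon$, within $\tilde O\Bigl(C\cdot\dfrac{(L\kc R^2)^{1/3}}{\varepsilon^{2/3}}\Bigr)$ iterations of $\M$, if $f$ is convex;
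\item $f(x)-f^*\le\varepsilon$, within $\tilde O\Bigl(C\cdot\dfrac{(\kc R^2)^{1/2}}{\varepsilon^{1/2}}\Bigr)$ iterations of $\M$, if $f$ is convex.
\end{enumerate}
The three fractions are understood to be rounded up. The notation $\tilde O$ hides universal constants and logarithmic dependence on $A_{4L}$, $A_{\kc}$, $L$, $\kappa_0$, $\kc$ and the fraction displayed.
\end{theorem}

The proof is in Appendix~\ref{app:main}. It combines Lemma~\ref{lem:gap} with \eqref{eq:sub} twice. Taking $u=y$ answers the first question of the introduction, and taking $u$ on the segment from $x_{k-1}$ to $x^*$ answers the second.

\begin{remark}[Conventions]
The conditions $\rho\le L$ and $\kappa_0\le4L$ are implicit in \cite{PLDMH}, whose bound $\kappa_k\le4L$ uses both. That paper allows any warm-start stepsize up to $1/(L+\kappa)$, but analyzes only the value $1/(L+\kappa)$. If the stepsize is smaller by a factor $c\ge1$, then \eqref{eq:sandwich} holds with $c(L+\kappa)$ in place of $L$, so Lemma~\ref{lem:gap} holds for $\Delta/c$. The theorem then follows with $cA_\kappa$ in place of $A_\kappa$ in the budgets.
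\end{remark}

\section{Application to randomized algorithms}\label{sec:random}
For a randomized method, \eqref{eq:M} is assumed only for the conditional expectation of $r^2$ given everything that precedes the call. Paquette et al.\ analyze deterministic methods and remark that the argument carries over in expectation. With preset budgets this needs some care, because bad luck can push $\kappa$ beyond $4L$. Appendix~\ref{app:random} gives an example in which the first outer iteration then never ends. The following rule prevents this. It never takes effect for a deterministic method.

\begin{theorem}[Global complexity bounds in expectation]\label{thm:random}
Let $\M$ be randomized, and in Algorithm~\ref{alg:main} repeat a rejected call without doubling whenever $\kappa\ge2L$. Then the expected cost of $N$ outer iterations is at most \eqref{eq:cost} plus $NT$, inequality \eqref{eq:ncvx} holds almost surely, and \eqref{eq:cvx} holds in expectation. Hence statements 1--3 of Theorem~\ref{thm:main} hold with both accuracy and cost taken in expectation.
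\end{theorem}

\appendix
\section{Analysis of 4WD-Catalyst: proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Step 1: the doubling stops.}
Consider a rejected call with $2L\le\kappa\le4L$. Then $\mu\ge\kappa-L\ge L$, so $L+\kappa\le3\mu$. Rejection forces $r>\mu d/2$. This is clear if $r>\kappa d$; otherwise $F(z)>F(y)$, and it follows from \eqref{eq:sub} with $u=y$. Lemma~\ref{lem:gap} now gives
\begin{equation}\label{eq:reject}
\Delta\le3\mu d^2+r^2/\mu<13r^2/\mu\le13r^2/L,
\end{equation}
which contradicts \eqref{eq:T}. So only values below $2L$ are doubled, and $\kappa\le4L$ throughout. Since $\kappa$ never decreases, the whole run has at most $\log_2(4L/\kappa_0)$ rejections. This proves \eqref{eq:cost}.

\paragraph{Step 2: stationarity.}
For the call accepted at iteration $k$, the two acceptance conditions give
\[
\tfrac{\kappa_k}2d^2\le f(x_{k-1})-f(\bar x_k)\le f(x_{k-1})-f(x_k)
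\qquad\text{and}\qquad g_k\le r+\kappa_kd\le2\kappa_kd .
\]
Thus $g_k^2\le8\kappa_k(f(x_{k-1})-f(x_k))$. Summing over $m<k\le m+N$ and using $\kappa_k\le4L$, we get
\begin{equation}\label{eq:window}
\min_{k\le m+N}g_k^2\le\frac{32L\,(f(x_m)-f^*)}N\qquad\text{for all }m\ge0 .
\end{equation}
The case $m=0$ is \eqref{eq:ncvx}.

\paragraph{Step 3: acceleration.}
Let $f$ be convex and write $\kappa=\kc$, so that $\mu=\kappa$. Define
\[
\Phi_0:=\tfrac\kappa2R^2,\qquad\Phi_k:=\alpha_k^{-2}\bigl(f(x_k)-f^*\bigr)+\tfrac\kappa2\norm{x^*-v_k}^2 .
\]
Consider the call with center $y=y_k$ and output $z=\tilde x_k$, and put
\[
\alpha=\alpha_k,\qquad\theta=\tfrac1{k+1},\qquad u=\alpha x^*+(1-\alpha)x_{k-1},\qquad s=\norm{u-z}.
\]
The updates say that $u-y=\alpha(x^*-v_{k-1})$ and $u-z=\alpha(x^*-v_k)$. Convexity of $f$ and the recursion for $\alpha_k$ (or $\alpha_1=1$, if $k=1$) give the first line below, and $f(x_k)\le f(z)$ gives the second:
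\begin{align*}
F(u)-f^*&\le(1-\alpha)\bigl(f(x_{k-1})-f^*\bigr)+\tfrac\kappa2\norm{u-y}^2=\alpha^2\Phi_{k-1},\\
F(z)-f^*+\tfrac\kappa2s^2&\ge\alpha^2\Phi_k+\tfrac\kappa2d^2 .
\end{align*}
Insert these in \eqref{eq:sub} and apply Young's inequality:
\[
\alpha^2(\Phi_k-\Phi_{k-1})\le rs-\frac\kappa2d^2\le\theta^2\,\frac\kappa2s^2+\frac{r^2-\theta^2\kappa^2d^2}{2\theta^2\kappa}.
\]
On the right, $\frac\kappa2s^2\le\alpha^2\Phi_k$. Moreover, Lemma~\ref{lem:gap} multiplied by $2\delta_k=\theta^2\kappa^2/(L+\kappa)\le\kappa$ gives $2\delta_k\Delta\le\theta^2\kappa^2d^2+r^2$. Therefore
\begin{equation}\label{eq:potential}
\Bigl(1-\frac1{(k+1)^2}\Bigr)\Phi_k\le\Phi_{k-1}+\frac{r^2-\delta_k\Delta}{\alpha^2\theta^2\kappa}.
\end{equation}
So far $z$ could be any point with $r<\infty$. For the output of $\M$, the last term is nonpositive by \eqref{eq:S}. Since
\[
\prod_{k=1}^N\Bigl(1-\frac1{(k+1)^2}\Bigr)=\frac{N+2}{2(N+1)}\ge\frac12,
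\]
we obtain $\Phi_N\le2\Phi_0=\kappa R^2$. Finally, $\alpha_{k+1}^{-1}=\frac12+(\frac14+\alpha_k^{-2})^{1/2}\ge\frac12+\alpha_k^{-1}$, so $\alpha_N\le2/(N+1)$. As $f(x_N)-f^*\le\alpha_N^2\Phi_N$, this proves the first bound in \eqref{eq:cvx}. The second follows from \eqref{eq:window} with $m=N$.

\paragraph{Conclusion.}
By \eqref{eq:ncvx} and \eqref{eq:cvx}, the targets in statements 1, 2 and 3 are met within
\[
\bigl\lceil32L(f(x_0)-f^*)/\varepsilon^2\bigr\rceil,\qquad
2\bigl\lceil(128L\kc R^2/\varepsilon^2)^{1/3}\bigr\rceil,\qquad
\bigl\lceil(4\kc R^2/\varepsilon)^{1/2}\bigr\rceil
\]
outer iterations, respectively. Substituting these for $N$ in \eqref{eq:cost}, with $T=\tilde O(\tau_L^{-1})$ and $S_N=\tilde O(\tau_{\kc}^{-1})$, completes the proof.\qed

\section{Randomized methods: proof of Theorem~\ref{thm:random}}\label{app:random}
The gap $\Delta$ is determined before each call, and \eqref{eq:T} and \eqref{eq:S} now hold in conditional expectation. In particular, $r<\infty$ almost surely in those calls.

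The modified rule keeps $\kappa\le4L$, and at most $\log_2(4L/\kappa_0)$ calls with $\kappa<2L$ are rejected. By \eqref{eq:reject}, a call with $\kappa\ge2L$ is rejected only if $r^2>L\Delta/13$. By Markov's inequality, this has conditional probability at most $13/40<1/2$. (If $\Delta=0$, the probability is zero.) An outer iteration thus has $j$ or more such rejections with probability at most $2^{-j}$, and so at most one on average. This gives the cost bound.

Step~2 uses only the acceptance conditions and $\kappa_k\le4L$, so \eqref{eq:window} holds almost surely. The last term of \eqref{eq:potential} has nonpositive conditional expectation and $\Phi_k\ge0$, so $(1-(k+1)^{-2})\,\E\Phi_k\le\E\Phi_{k-1}$. Hence $\E\Phi_N\le\kc R^2$, and we conclude as before.\qed

\paragraph{Unconditional doubling can fail.}
Take $f(x)=\frac L2x^2$ on $\R$, with $\psi=0$ and $x_0\ne0$. At $z=z_0=y$ we have $r^2=2(L+\kappa)\Delta$. Let $\M$ stay at $z_0$ for $t<J$ and sit at the minimizer of $F$ for $t\ge J$.

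For $\kappa\le4L$, draw $J$ afresh at each call with $\mathbb P(J>t)=2^{-t}$. Then \eqref{eq:M} holds in expectation with $\tau_\kappa=\frac12$ and $A_\kappa=2(L+\kappa)$, so $T=\lceil2\log400\rceil=12$. For $\kappa>4L$, take $J=13$, $\tau_\kappa=\frac12$ and $A_\kappa=2^{13}(L+\kappa)$, so that \eqref{eq:M} still holds.

In the first outer iteration, a call with $J>12$ has $d=0<r$ and is rejected. With positive probability this happens to each of the finitely many calls with $\kappa\le4L$. Under unconditional doubling it then happens to every later call, so the expected cost is infinite.

\end{document}
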